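# Uniting local and global controllers by static feedback for multi-input systems of order at least eight with controllable linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth input affine system with $n\ge 8$ states and $p\ge 2$ inputs, whose linearization at the origin is controllable and has an input matrix of rank $p$. We show that any local stabilizer and any global stabilizer, both locally Lipschitz, can be united by a locally Lipschitz static state feedback. No compatibility between the two controllers, no triangular structure and no exponential stability is required. Consequently, if such a system has a locally Lipschitz global stabilizer, then for every positive definite quadratic cost it has a smooth one which is optimal near the origin and globally inverse optimal. If $n<8$ or $p=1$, the two controllers can still be united by a dynamic feedback of order $\max\{8-n,2-p\}$. The proof uses differential topology and is not constructive.

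## 1 Introduction

Global stabilization and local performance are usually obtained with different tools, and so by different controllers. One would like to use the first controller far from the equilibrium and the second one close to it. This is the uniting problem of Teel and Kapoor [20].

Prieur and Praly [15, 16] showed that hybrid and time-varying controllers solve this problem, and that continuous static feedback cannot do so for all systems. The static solutions known to us require either a structure or a compatibility condition. The structures include strict feedback form [14], feedforward form [4] and global feedback linearizability [6]. A compatibility condition between two control Lyapunov functions is given in [3].

Benachour, Stein Shiromoto and Andrieu [5] posed the problem for general input affine systems, with a prescribed linear gain as the local behavior. They proved that it is equivalent to finding a global control Lyapunov function with a suitable Hessian, and that an LQ gain then leads to an inverse optimal controller. To obtain this function they need a matrix inequality or a triangular structure. This leaves a basic question: can global stabilizability and the linearization alone guarantee a solution?

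We show that they do when the linearization is controllable, with at least two inputs, all independent, and at least eight states. The global controller may be arbitrarily degenerate at the origin. Its Lyapunov level sets may then be complicated at every scale, so a perturbation argument around the linear system is not available. We start instead from a vector field which joins the two closed loops but ignores the control constraint. We then remove the discrepancy without creating recurrent trajectories.

Several ingredients come from earlier work.

- The use of the $h$-cobordism theorem for Lyapunov sublevel sets follows Wilson [22] and Kvalheim [11].
- The factorization of diffeomorphisms along given vector fields is used by Agrachev and Caponigro [1, 2] for bracket generating systems with time-varying feedback.
- Lemma 2 is a parametric form of the generic nonsingularity of controls, due to Sontag [18] and Coron [7].
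- The generic hyperplane argument in Lemma 3 is a variant of one of Lovász [12].
- The corrugations and the general position argument are in the spirit of [8] and [19].

Section 2 states the main theorem, and Section 3 derives its consequence for optimal control. Section 4 develops the tools, which are assembled in Section 5.

## 2 Static stabilization with prescribed local behavior

Consider the system
$$\dot x=a(x)+b(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p,\tag{1}$$
where $a$ and $b$ are smooth ($C^\infty$) and $a(0)=0$. Let $A=\frac{\partial a}{\partial x}(0)$ and $B=b(0)$. A *local* (respectively *global*) *stabilizer* is a locally Lipschitz state feedback which makes the origin a locally (respectively globally) asymptotically stable equilibrium.

**Assumption 1.** The pair $(A,B)$ is controllable and $B$ has rank $p$.

**Theorem 1 (Static uniting).** *Let Assumption 1 hold, with $n\ge8$ and $p\ge2$. Let $\alpha_0$ be a local stabilizer, $\alpha_\infty$ a global stabilizer and $\mathcal U$ a neighborhood of the origin. Then there exists a global stabilizer $\alpha$ such that*
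$$\alpha=\alpha_0\ \text{ near the origin},\qquad \alpha=\alpha_\infty\ \text{ outside }\mathcal U.$$
*If $\alpha_0$ is smooth, there also exists a smooth global stabilizer equal to $\alpha_0$ near the origin.*

Take $\alpha_0(x)=K_ox$ with $A+BK_o$ Hurwitz. For this class of systems, the problem of [5] is then solvable for every such $K_o$ if and only if a global stabilizer exists.

**Corollary 1.** *Let Assumption 1 hold, with any $n\ge p\ge1$, and let $\alpha_0$ and $\alpha_\infty$ be a local and a global stabilizer. Put $d=\max\{0,8-n,2-p\}$. Then (1) has a locally Lipschitz, time-invariant, globally stabilizing controller with state $\xi\in\mathbb R^d$ which reduces near the origin to $u=\alpha_0(x)$, $\dot\xi=-\xi$.*

*Proof.* Add the equations $\dot\xi=v$ to (1), and apply Theorem 1 to $(\alpha_0(x),-\xi)$ and $(\alpha_\infty(x),-\xi)$. ∎

We do not claim that the bound $n\ge8$ is sharp. Removing it altogether would be difficult. For $n=p=5$, the conclusion forces the level sets of every smooth, proper, strict Lyapunov function on $\mathbb R^5$ to be diffeomorphic to $S^4$. See [11] for the link between such statements and the smooth four-dimensional Poincaré conjecture.

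## 3 Local optimality and global inverse optimality

**Theorem 2.** *Let Assumption 1 hold, with $n\ge8$ and $p\ge2$, and assume that (1) has a global stabilizer. Let $Q$ and $R$ be positive definite matrices. Then there exist smooth positive definite functions $V$ and $q$, with $V$ proper and $q(x)=x'Qx$ near the origin, such that*
$$q+L_aV-\tfrac14L_bV\,R^{-1}(L_bV)'=0\quad\text{on }\mathbb R^n.\tag{2}$$
*Hence $u=-\frac12R^{-1}(L_bV)'$ is a global stabilizer which minimizes $\int_0^\infty(q(x)+u'Ru)\,dt$ among the inputs driving the state to the origin.*

*Proof.* By the stable manifold theorem (see [13]), equation (2) with $q=x'Qx$ has a smooth positive definite solution $V_0$ near the origin. Theorem 1 extends $\alpha_0=-\frac12R^{-1}(L_bV_0)'$ to a smooth global stabilizer. Let $W$ be a smooth, proper, strict Lyapunov function for it [10].

Fix a small $c>0$, and then $c'>0$ with $\{W\le c'\}\subset\{V_0<c\}$. Let $\varphi_0$ be smooth and nondecreasing, equal to the identity near $0$, with positive derivative on $[0,c]$, and constant beyond $2c$. Let $\varphi_1$ be smooth and unbounded, zero on $[0,c']$, with positive derivative beyond $c'$. Extend $\varphi_0(V_0)$ by a constant. Then $V_1=\varphi_0(V_0)+\varphi_1(W)$ is a proper strict Lyapunov function equal to $V_0$ near the origin.

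We finish as in [5, Theorem 2]. Away from the origin, $L_bV_1=0$ implies $L_aV_1<0$. By compactness of the level sets, there is a smooth function $\mu\ge1$, equal to $1$ near $0$, such that
$$L_aV_1<\tfrac14\mu(V_1)\,L_bV_1R^{-1}(L_bV_1)'\qquad\text{for }x\ne0.$$
Take $V=\int_0^{V_1}\mu$ and define $q$ by (2). ∎

## 4 Some tools

We allow trajectories to jump along transversal hypersurfaces. Proposition 1 shows that finitely many jumps remove all recurrence. Lemma 3 produces small jumps by feedback. Proposition 2 replaces large jumps by a single small one, provided that enough time separates them. That time is created in Section 5.

### 4.1 Setting

Let $V_0$ and $V_\infty$ be smooth strict Lyapunov functions for $f_0=a+b\alpha_0$ and $f_\infty=a+b\alpha_\infty$, with $V_\infty$ proper [10]. Both controllers vanish at the origin, since $B$ has rank $p$.

By mollification and a partition of unity, we make both controllers smooth away from the origin, keeping these Lyapunov functions and a Lipschitz bound near the origin. A controller which is already smooth is left unchanged. It suffices to unite the smoothed controllers. Indeed, the original ones can be restored near the origin and outside a sublevel set of $V_\infty$ by convex combinations, which preserve the decrease of $V_0$ and $V_\infty$.

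All constructions take place in a small neighborhood of the origin. There we complete the columns of $b(x)$ to an invertible matrix $F(x)$ and write
$$a(x)+b(x)u=F(x)\,\big(y(x),\,u-u_e(x)\big),\qquad y(x)\in\mathbb R^{n-p}.\tag{3}$$
Since $[A\ B]$ has rank $n$, the map $y$ is a submersion. The possible equilibria form the $p$-dimensional manifold $Z=\{y=0\}$.

In this section we assume $2\le p<n$ and $n\ge8$. Some component of $y$, say $y_1$, then satisfies $dy_1(0)B\neq0$, since otherwise $\operatorname{Im}B$ would be $A$-invariant.

The letter $\Omega$ denotes a small sublevel set of $V_\infty$, and $\Omega^\circ=\operatorname{int}\Omega\setminus\{0\}$. A *field on $\Omega$* is a smooth nowhere zero vector field on $\mathbb R^n\setminus\{0\}$, equal to $f_0$ near the origin and to $f_\infty$ outside a compact subset of $\operatorname{int}\Omega$. Homotopies are through fields and are constant outside a compact subset of $\Omega^\circ$.

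A *feedback on $\Omega$* is a smooth map $k$ on $\mathbb R^n\setminus\{0\}$, equal to $\alpha_\infty$ outside $\Omega$, such that $Y=a+bk$ is a field. We write $Y\varphi$ for $L_Y\varphi$, and put $m=n-1$. We use transversality and the disc theorem as stated in [9].

### 4.2 Fields with jumps

A *box* of duration $T$ for $Y$ is an embedded copy of $\Delta\times[0,T]$ in $\Omega^\circ$, with coordinates $(w,t)$ in which $Y=\partial_t$. Here $\Delta\subset\mathbb R^m$ is a closed rectangle. Rectangles have sides parallel to the axes $e_1,\dots,e_m$. A *slice* is a set $\Delta\times\{t\}$.

A *jump* on a slice is one of two things:

- a compactly supported diffeomorphism $h$ of $\operatorname{int}\Delta$, in which case a trajectory arriving at $w$ continues from $h(w)$;
- a *cut*, that is, a relatively compact open subset of $\operatorname{int}\Delta$ on which trajectories end.

A field with finitely many jumps on disjoint slices is *acyclic* if every trajectory ends or tends to the origin. Without jumps, this means global asymptotic stability.

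Suppose that the field is changed in a compact subset of the interior of a box, and that all orbits still cross the box. The resulting map from entrance to exit is the *holonomy*.

We use the following compactness argument repeatedly. Take a sequence of systems which are not acyclic and equal $f_0$ on a fixed neighborhood of the origin. Each has an infinite trajectory in a fixed compact subset of $\Omega\setminus\{0\}$, and Ascoli's theorem gives a limit of these trajectories. This limit cannot be a trajectory of an acyclic system.

It follows that acyclicity survives a $C^0$-small change of the field on a compact set. It also survives a change in a box whose holonomy is uniformly close to the former map from entrance to exit, jump included. (Parametrize the crossings of the box by the former time.) The same argument bounds the time spent by a trajectory in a given compact set, uniformly under these changes.

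**Lemma 1.** *Let $X$ be a field with jumps. Let $M\subset\Omega^\circ$ be compact and disjoint from the supports of the jumps, and let $X'$ be a smooth vector field near $M$. Call* relaxed trajectories *the solutions, with the same jumps, of*
$$\dot x=(1-\nu(t))X(x)+\nu(t)X'(x),\qquad 0\le\nu\le1,\qquad \nu(t)=0\text{ if }x(t)\notin M,$$
*with $\nu$ measurable. Assume that no infinite relaxed trajectory stays in a compact subset of $\Omega\setminus\{0\}$. Then $(1-\beta)X+\beta X'$ is a field, homotopic to $X$ and acyclic, for every smooth $\beta$ with values in $[0,1]$ supported close enough to $M$.*

*Proof.* There is no constant relaxed trajectory, so the segment $[X,X']$ avoids $0$ near $M$. Let the supports of $\beta_j$ shrink to $M$. A limit of trajectories $x_j$ is a relaxed trajectory, with $\nu$ a weak limit of $\beta_j\circ x_j$. The compactness argument applies. ∎

Let $\ell$ be a nowhere zero vector field on an open subset of $\mathbb R^m$. An *$\ell$-slide* is a diffeomorphism $w\mapsto\exp(\vartheta(w)\ell)w$ with $\vartheta$ compactly supported. Its *size* is $\sup|\vartheta|$. Replacing $\vartheta$ by $s\vartheta$, $0\le s\le1$, gives an isotopy from the identity. This isotopy is generated by a time-dependent multiple of $\ell$ whose coefficient is bounded by the size. We need two factorizations.

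**(F1)** Foliate $\mathbb R^m$ by parallel affine subspaces, possibly a single one, and let $\ell_1,\dots,\ell_r$ be a local frame of the leaves. Let $g$ preserve each leaf, be supported in a given compact set, and be $C^1$-close to the identity *along the leaves*. Then $g=g_r\circ\dots\circ g_1$, where $g_i$ is a small $\ell_i$-slide supported in the support of $g$.

Indeed, the inverse function theorem gives $g(w)=\exp(\vartheta_r(w)\ell_r)\cdots\exp(\vartheta_1(w)\ell_1)w$. The partial products $G_i$ are $C^1$-close to the identity on each leaf, hence are diffeomorphisms, and we take $g_i=G_i\circ G_{i-1}^{-1}$. In particular, the end of a compactly supported isotopy of a rectangle is a finite product of slides along the axes.

**(F2)** Let $e$ be a constant vector, and let open sets $U_1,\dots,U_r$ cover a compact set $K$. Every sufficiently small $e$-slide supported in $K$ is a product $g_r\circ\dots\circ g_1$ of small $e$-slides, with $g_i$ supported in a fixed compact subset of $U_i$.

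To obtain $g_1$, multiply the generating vector field by a cutoff supported in $U_1$ and equal to $1$ near $K\setminus(U_2\cup\dots\cup U_r)$. Then argue by induction.

**Proposition 1.** *Let $Y$ be a field on $\Omega$ which is homotopic to an acyclic field, and let $\mathcal B$ be a box of $Y$. Then $Y$ is made acyclic by finitely many $e_1$-slides, placed on disjoint slices which avoid $\mathcal B$.*

*Proof.* Let $X_0$ be the acyclic field. By the disc theorem, a compactly supported isotopy of $\Omega^\circ$ carries a small box of $X_0$ onto a box slightly larger than $\mathcal B$, matching the orbits. After multiplication by a positive function, we may thus assume $X_0=Y$ near $\mathcal B$. Since $S^{n-1}$ is simply connected, the homotopy can be taken constant near $\mathcal B$.

We obtain fields $X_0,X_1,\dots,X_N=Y$ such that the segments $[X_j,X_{j+1}]$ avoid $0$. All of them equal $Y$ outside a compact set $K_0\subset\Omega^\circ\setminus\mathcal B$.

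*Step 1: an acyclic field nowhere opposite to $Y$.* For $j\le N-2$, let $\Sigma_j$ be the compact set where
$$Y+\lambda X_j+\mu X_{j+1}=0\quad\text{for some }\lambda,\mu\ge0.$$
For $j=N-1$ this equation has no solution. After a small perturbation of $X_0,\dots,X_{N-1}$ inside $K_0$, the vectors $X_j$ and $X_{j+1}$ are independent on $\Sigma_j$, and there
$$(DY+\lambda DX_j+\mu DX_{j+1})\,\xi\notin\operatorname{span}(X_j,X_{j+1})\quad\text{for all }i\text{ and all }\xi\in[X_i,X_{i+1}].\tag{4}$$
This follows from jet transversality. Dependence on $\Sigma_j$ means that both vectors are parallel to $Y$, which has codimension $2n-2>n$. Failure of (4) on $\Sigma_j$ has codimension at least $n+(n-2)-3>n$.

On $\Sigma_j$, the numbers $\lambda$ and $\mu$ are restrictions of smooth functions of $x$. Differentiating the defining equation at density points and using (4), we see that a Lipschitz curve with velocity in $[X_i,X_{i+1}]$ spends zero time in $\Sigma=\bigcup_j\Sigma_j$.

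Suppose that an acyclic field $X$ equals $X_i$ near $\Sigma$. Its relaxed trajectories for $M=\Sigma$ and $X'=X_{i+1}$ are then ordinary trajectories. By Lemma 1, we can make it equal to $X_{i+1}$ on a smaller neighborhood of $\Sigma$. After $N$ such steps, we have an acyclic field $X$ which takes its values on the broken line $X_0,\dots,X_N$ and equals $Y$ on $\Sigma$. Hence $0\notin[X,Y]$ everywhere.

*Step 2: localization.* Let $V$ be a strict Lyapunov function of $X$. On the compact set $K=\{x\in K_0: YV\ge0\}$, the vectors $X$ and $Y$ are independent. Cover $K$ by finitely many open coordinate cubes, with coordinates $(w,\tau)$ such that, on their closures,
$$X=\partial_\tau,\qquad Y\tau>0,\qquad Yw_j\neq0\quad\text{for all }j.$$
Let $M$ consist of the points of $K_0$ which lie on the boundary of a cube or in no cube. Take $X'=Y$ in Lemma 1.

A relaxed trajectory spends zero time on a face $\{\tau=\text{const}\}$. On a face $\{w_j=\text{const}\}$ it has $\nu=0$ almost everywhere. Outside the cubes, both $X$ and $Y$ decrease $V$. So $V$ decreases along relaxed trajectories, at a rate which is uniform on compact sets.

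Lemma 1 gives an acyclic field with values in $[X,Y]$ which equals $Y$ near $M$. It differs from $Y$ only on compact subsets of finitely many disjoint open sets, each contained in a cube. After multiplication by a positive function, it has the form $Y+\Xi$ on each of these sets, with $\Xi$ compactly supported and $\Xi\tau=0$.

*Step 3: discretization.* Replace $\Xi$ by jumps on the hypersurfaces $\{\tau\in\delta\mathbb Z\}$, each jump being the time-$\delta$ map of $\Xi/(Y\tau)$. As $\delta\to0$, the trajectories converge to those of $Y+\Xi$. So the system is acyclic for small $\delta$.

By a partition of unity and (F1), each jump is a product of slides supported in small coordinate rectangles which avoid $\mathcal B$. Move these factors slightly along $Y$, in their order, onto disjoint slices, and relabel the axes. ∎

### 4.3 Producing small jumps by feedback

Along a solution of (1) with smooth input, define
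$$B_0=b(x),\qquad B_{j+1}=\dot B_j-\partial_x(a+bu)\,B_j.$$
The solution is *regular* on an interval if, at a dense set of times, $x\notin Z$ and $(B_0,\dots,B_{n-1})$ has rank $n$. The linearization along it is then controllable on every subinterval. A box is regular if all its orbits are.

**Lemma 2.** *Consider a smooth family of solutions near the origin, with parameter $\theta$ in a compact manifold $\Theta$. Let $O\subset\Theta\times\mathbb R$ be open. After a generic small perturbation of the input on $O$, every solution is regular on every interval contained in $O$.*

*Proof.* Take a minor of $(B_0,\dots,B_{n-1})$ which is nonzero at $x=0$, $u\equiv0$. Let $G$ be its product with $dy_1(a+bu)$. For each small $x$, $G$ is a nonzero polynomial of bounded degree in a finite jet of $u$. Its zero set is therefore covered by finitely many hypersurfaces transversal to the jet directions, defined by partial derivatives of $G$ in the jet variables. A solution is regular if $G\ne0$ at a dense set of times.

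Fix a compact product $\Theta'\times J\subset O$ and $\dim\Theta+1$ times in $J$. A narrow bump at one of these times changes the jet there arbitrarily. Its $L^1$ norm is arbitrarily small, so its effect on the states and on the other jets is negligible. By parametric transversality, generically no $\theta\in\Theta'$ has $G=0$ at all these times. Countably many products $\Theta'\times J$ suffice. ∎

Apply this to the inputs $k(x)+v(w,t)$ in a box. For small $v$, the perturbed orbits still form an embedding, so they define a feedback. Thus a box can be made regular by an arbitrarily small change of $k$, after shrinking $\Delta$ slightly.

A diffeomorphism is *realizable with cost $\gamma$* in a box of $k$ if it is a uniform limit of holonomies of feedbacks $k'$ such that $a+bk'$ is homotopic to $a+bk$ and $\int|k'-k|\,dt\le\gamma$ along each crossing. Realizations in consecutive boxes compose, and their costs add. For small $\gamma$, the duration of a crossing and $\int|k'|\,dt$ are close to their former values. A realizable jump can be replaced by a change of feedback without losing acyclicity.

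**Lemma 3.** *Let $\Delta\times[0,T]$ be a regular box, $K\subset\operatorname{int}\Delta$ a compact set and $\gamma>0$. There exists $\varepsilon>0$ such that the end of an isotopy supported in $K$ is realizable with cost $\gamma$ in each of the following cases.*

1. *The isotopy is compactly supported in a disjoint union of open rectangles of diameter less than $\varepsilon$.*
2. *It changes $w_1$ by less than $\varepsilon$, and is compactly supported in a disjoint union of tubes $\mathbb R\times\Pi$, where the $\Pi$ are open cubes of diameter less than $\varepsilon$.*

*Proof.* Fix $w_0$. Let $\operatorname{pr}$ denote projection on the $w$ components, and put $E(t)=\operatorname{pr}\operatorname{Im}b(w_0,t)$. By regularity, $E(t)$ has dimension $p\ge2$ on a dense open set of times, and these spaces span $\mathbb R^m$ over every subinterval.

*Step 1: impulses.* Let $\beta=b(x)v(x)$, with $\operatorname{pr}\beta\neq0$ at $(w_0,t_0)$. Choose a function $\tau$ near this point, vanishing at it, with $\beta\tau=0$ and $Y\tau>0$. Let $\ell(w)$ be the value of $\operatorname{pr}\beta$ on $\{\tau=0\}$.

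Consider an $\ell$-slide supported near $w_0$. It is generated by some $\vartheta(s,w)\ell$ with $\vartheta$ supported in $0<s<1$. The closed loop
$$Y+\delta^{-1}\vartheta(\tau/\delta,w)\,(Y\tau)\,\beta$$
increases $\tau$, and its holonomy tends to the slide as $\delta\to0$. The cost is at most a constant times the size. We say that $\ell$ is *available at time $t_0$*.

Suppose that a linear form $\lambda$ is nonzero on $E(t_0)$. Then every nonzero vector of $E(t_0)\cap\ker\lambda$ extends to an available $\ell$ with $\lambda(\ell)\equiv0$.

*Step 2: a generic hyperplane.* Let $J$ be a subinterval. We claim that, for $\lambda$ in an open dense set, the spaces $E(t)\cap\ker\lambda$ with $t\in J$ and $\lambda|_{E(t)}\ne0$ span $\ker\lambda$.

Openness is clear. For density, let $\lambda$ range over a small open set, and shrink $J$ so that $\dim E(t)=p$ and $\lambda|_{E(t)}\ne0$ throughout. Choose $\lambda$ maximizing the dimension of $S_\lambda=\sum_{t\in J}(E(t)\cap\ker\lambda)$. Then $S_{\lambda'}$ depends continuously on $\lambda'$ near $\lambda$. Let $\mu$ be a linear form vanishing on $S_\lambda$. We have $\mu=c(t)\lambda$ on $E(t)$, with $c$ continuous.

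Suppose that $\sum v_i=0$, with $v_i\in E(t_i)\cap\ker\lambda$. Choose $n_i\in E(t_i)$ with $\lambda(n_i)=1$. For any linear form $\omega$, put $\lambda'=\lambda+s\omega$. The vectors $v_i-s\,\omega(v_i)n_i/\lambda'(n_i)$ lie in $S_{\lambda'}$. Summing, dividing by $s$ and letting $s\to0$ gives $\sum\omega(v_i)n_i\in S_\lambda$. We apply $\mu$ and, since $\omega$ is arbitrary, obtain $\sum c(t_i)v_i=0$.

There is therefore an endomorphism of $S_\lambda$ which acts as $c(t)$ on each $E(t)\cap\ker\lambda$. These spaces are nonzero because $p\ge2$. So $c$ takes finitely many values, and is constant. Hence $\mu$ is a multiple of $\lambda$, which proves the claim.

*Step 3: slides in any direction, locally.* Fix a vector $e\ne0$ and a subinterval $J$. We claim that $w_0$ has a neighborhood $U$ with the following property. Given any cost and any compact $K'$ in an open $U'\subset U$, all sufficiently small $e$-slides supported in $K'$ are realizable by a change of feedback inside $U'\times J$.

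Divide $J$ into six intervals, and choose $\lambda$ as in Step 2 for all of them, with $\lambda(e)=1$. In the first interval, and also in the third, we have a frame of $\ker\lambda$ available at distinct times. In the second we have an available $\ell$ with $\lambda(\ell)\equiv1$. Choose $U$ so small that the corresponding hypersurfaces are disjoint over $U$.

Let $\chi$ be a cutoff supported in $U'$ and equal to $1$ near $K'$. Let $\kappa$ be a cutoff supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac13,\frac13]$. With $s_j=\lambda(w)-j\delta$, put
$$g(w)=w+\chi(w)\sum_{j\in\mathbb Z}\kappa(s_j/\delta)\,\big(\exp(s_j\ell)(w-s_je)-w\big).$$
This map preserves the levels of $\lambda$, and its $C^1$ distance to the identity along them is $O(\delta)$. By (F1) and Step 1, $g$ is realizable in the first interval and $g^{-1}$ in the third, with cost $O(\delta)$.

Near $K'$, on the slabs $|s_j|<\delta/3$, the map $g$ carries $e$ to $\ell$. If $h$ is an $e$-slide supported there, then $ghg^{-1}$ is an $\ell$-slide of the same size. Thus $h=g^{-1}(ghg^{-1})g$ is realizable. In the last three intervals we do the same with the slabs shifted by $\delta/2$. The two families of slabs cover $K'$, so (F2) proves the claim.

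*Step 4: slides in any direction, globally.* Divide a given subinterval into $2^m$ parts. Cover a neighborhood of $K$ by small open cubes of $2^m$ colors, cubes of the same color being disjoint. If the cubes are small enough, Step 3 applies to each cube in the part assigned to its color. By (F2), all sufficiently small $e$-slides supported near $K$ are realizable in the given subinterval, with any prescribed cost.

*Step 5: case 1.* In each open rectangle, choose a compact subrectangle containing the support in its interior. Write the given diffeomorphism $h$ as a product of $N$ slides along the axes, supported in these subrectangles.

For any $\delta\in(0,1)$, there is a product $\sigma$ of $m$ slides, supported in the open rectangles, which acts on each subrectangle as a homothety of ratio $\delta$. These slides have size less than $\varepsilon$, whatever $\delta$ is. We reserve $2m$ subintervals for $\sigma$ and $\sigma^{-1}$, and choose $\varepsilon$ for them by Step 4. This choice does not depend on $h$.

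The map $\sigma h\sigma^{-1}$ is a product of $N$ slides of size $O(\delta)$. For small $\delta$, it is realizable in a middle subinterval divided into $N$ parts. Hence $h$ is realizable.

*Step 6: case 2.* Multiply the generator of the isotopy $h_s$ by a function of $w_1$ which equals $1$ within distance $2\varepsilon$ of $10\varepsilon\mathbb Z$ and vanishes beyond distance $3\varepsilon$. Call the resulting isotopy $g_s$. Then $g_s^{-1}h_s$ is the identity near $\{w_1\in10\varepsilon\mathbb Z\}$. Both $g_s$ and $g_s^{-1}h_s$ are supported in disjoint rectangles of diameter $O(\varepsilon)$. Apply case 1 in the two halves of the box. ∎

### 4.4 Gathering the jumps near one point

A feedback $k$ on $\Omega$ is *$\eta$-small* if $\Omega\subset\{|x|\le\eta\}$ and $\int|k|\,dt\le\eta$ along every orbit arc of duration $1$ in $\Omega$. Its pointwise values may be large. Put $T_n=2^{n+1}$.

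The endpoint map of (1) is smooth in the initial state and in $u\in L^1$. Controllability of $(A,B)$ and the implicit function theorem give the following steering property. Below, $C$ denotes constants which depend only on the system.

**(S)** There are smooth inputs $v_1,\dots,v_n$, supported in $(\frac13,\frac23)$, such that the following holds for small $\eta$. If $|x|$, $|x'|$ and $\|u\|_{L^1(0,1)}$ are at most $\eta$, then there is a unique small $\xi$ such that $u+\sum\xi_iv_i$ steers $x$ to $x'$ in time $1$. It depends smoothly on the data, and both $\xi$ and the trajectory are bounded by $C\eta$.

**Proposition 2.** *For every $\eta'>0$ there exist $\eta>0$ and a sublevel set $\Omega'$ with the following property. Let $k$ be an $\eta$-small feedback on some $\Omega$. Suppose that its field is made acyclic by jumps at the entrances of finitely many disjoint boxes of duration $T_n$, and that these jumps are all cuts or all $e_1$-slides.*

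*Then there are a point $z\in Z\setminus\{0\}$, a constant $\bar u$ with $|\bar u|+|u_e(z)|\le\eta'$, and a regular box $\mathcal B$ of $a+b\bar u$ centered at $z$, such that the following holds. For every open rectangle $S\ni z$ in the central slice of $\mathcal B$, there is an $\eta'$-small feedback $k'$ on $\Omega'$ such that:*

- *$k'=\bar u$ near $\mathcal B$, and $a+bk'$ is homotopic to $a+bk$;*
- *$a+bk'$ is made acyclic by a single jump supported in $S$. This jump is a cut in the first case, and the end of an isotopy supported in $S$ in the second.*

*Proof.* We choose $\Omega'$ small, and then $\eta$ so that $\{|x|\le C\eta\}\subset\operatorname{int}\Omega'$. Step 7 specifies how small $\Omega'$ must be. At each stage, $k$ and $Y$ denote the current feedback and field. All changes preserve the homotopy class.

*Step 1: splitting the jumps.* Choose $z\in Z\setminus\{0\}$ very close to the origin, away from the boxes. Choose $\bar u$ close to $k(z)$ such that $a+b\bar u$ is not tangent to $Z$ at $z$. By a $C^0$-small change, make $k=\bar u$ near $z$. All small boxes centered at $z$ are then regular. By Lemma 2, make the given boxes regular as well.

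Divide each given box into $2^{n-2}$ boxes of duration $8$, and use the time $t\in[0,8]$ in each. Cover the space of $(w_2,\dots,w_m)$ by open cubes $\Pi$ of $2^{n-2}$ colors, cubes of the same color being disjoint. Take them so small that case 2 of Lemma 3 applies, with small cost, on the time intervals $[0,1]$ and $[7,8]$.

Each jump is a product of $2^{n-2}$ jumps, each supported in the tubes of one color. For a cut this is immediate. For a slide $\mathrm{id}+\vartheta e_1$, take a partition of unity $\chi_j(w_2,\dots,w_m)$ indexed by the colors, and use the successive quotients of the slides $\mathrm{id}+(\chi_1+\dots+\chi_j)\vartheta e_1$. Place the $j$-th factor at $t=2$ in the $j$-th box.

We now have finitely many *pieces*. Each is supported in a set $I\times\Pi$, with $I$ a compact interval. The *axis* of the piece is $I\times\{c\}$, where $c$ is the center of $\Pi$.

*Step 2: detours.* Let $\Theta$ be the disjoint union of the rectangles $I\times[0,1]$, one for each piece, and write $\theta=(w_1,s)$. In $\Theta\times[2,6]$ put
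$$O^+=\{s>\tfrac13,\ 3<t<5\},\qquad \Lambda=\{s\ge s_1,\ |t-4|\le t_1\},\qquad O=O^+\setminus\Lambda,$$
where $1-s_1$ and $t_1$ are small and positive. For $\varepsilon\ge0$, an *$\varepsilon$-detour* is a smooth family $\Gamma(\theta,t)$ of solutions of (1), with inputs $u(\theta,t)$, such that:

- outside $O^+$, the point $\Gamma(\theta,t)$ has box coordinates $((w_1,c)+\varepsilon se_2,\,t)$, and $u=k(\Gamma)$;
- on $\Lambda$, we have $u=\bar u$, and $\Gamma$ lies in the open neighborhood of $z$ where $k=\bar u$;
- $|\Gamma|<C\eta$ and $\int_2^6|u|\,dt<C\eta$.

The $\varepsilon$-detours form a Baire space in the $C^\infty$ topology.

We first construct a $0$-detour. Prescribe $\Gamma(\theta,4)$ to lie on the axis for $s\le\frac13$, and to equal $z+(1-s)\eta e$ for $s$ near $1$, where $e$ is a unit vector not parallel to $Y(z)$. By general position, we can make these points avoid the origin, the orbits of the axes for $t\in[1,2]\cup[6,7]$, and, for $s<1$, the point $z$.

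Start from the inputs along the orbits of the axes, and change them to $\bar u$ near $\Lambda$ with a cutoff. Then apply (S) on $[3,4]$ and on $[4,5]$. The corrections vanish for $s\le\frac13$, so the result is a $0$-detour.

Any small change of $u$ supported in $O$ can be corrected by (S) to give another detour, keeping $\Gamma(\cdot,4)$ if we wish. The correction is controlled by the $L^1$ norm of the change. The proof of Lemma 2 therefore shows that a generic detour is regular on $O$, with or without this extra constraint.

At such a detour, the linearized system is controllable on every interval in $O$. Hence there is a variation, supported arbitrarily near a given $q\in O$, with any prescribed values of the state and the input at $q$. For $q\in\Lambda$, we can prescribe the state by a variation supported near the segment of $\Lambda$ on which $\theta$ is constant. Multiplying by functions of $\theta$, we can also vary $\partial_\theta\Gamma(q)$ freely without moving the solution through $q$. These variations need only second order corrections by (S), so they are tangent to the space of detours. We use them for parametric transversality, on countably many compact sets.

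First keep $\Gamma(\cdot,4)$ fixed. Since $3+2<n$, we obtain a $0$-detour with two properties. The set $\Gamma(\Theta\times[3,5])$ avoids the origin and the orbits of the axes for $t\in[1,2]\cup[6,7]$. Moreover, $\Gamma=z$ only for $s=1$, $t=4$.

By compactness, each axis has a rectangular neighborhood $\Delta'$ such that $\Gamma(\Theta\times[3,5])$ avoids the *entrance box* $\Delta'\times[1,2]$ and the *exit box* $\Delta'\times[6,7]$. Also, there is a box $\mathcal B$ centered at $z$ whose preimage lies in the relative interior of $\Lambda$. These properties persist under small changes of $\Gamma$.

*Step 3: thinning the pieces.* Let $S$ be given. Choose a cube $\Pi'$ centered at $c$, so small that case 2 of Lemma 3 applies to $\mathbb R\times\Pi'$, with small cost, in the entrance and exit boxes.

For small $\varepsilon>0$, property (S) gives an $\varepsilon$-detour close to our $0$-detour. The *ribbon* $\{(w_1,c)+\varepsilon se_2\}$ then lies in $I\times\Pi'$, and the solutions with $s=1$ cross $S$ near $t=4$. After a generic perturbation, the compact set
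$$M=\Gamma(\overline{O^+})$$
avoids the orbits of all the axes for $t\in[1,7]$. (On the boundary of $O^+$ this holds because $\varepsilon s\ge\varepsilon/3$.) So $M$ avoids $N\times[1,7]$ for each piece, where $N=I\times\Pi''$ and $\Pi''\subset\Pi'$ is a small closed cube centered at $c$.

An isotopy which preserves $w_1$ and is supported in the tubes $\mathbb R\times\Pi$ carries the support of each piece into $N$. Conjugate the pieces by its end map. Realize this map on $[0,1]$ and its inverse on $[7,8]$. The system remains acyclic, each piece is now supported in $N\times\{2\}$, and the field is unchanged for $t\in[1,7]$ and near $z$.

*Step 4: general position.* With this system fixed, a further generic perturbation of the detour gives the following.

**(a)** Let $q\in O^+$ and $q'\ne q$, not on the same segment of $\Lambda$. Then $\Gamma(q)$ and $\Gamma(q')$ are distinct and do not lie on a common trajectory of the system with jumps.

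**(b)** The map $\Gamma$ is an immersion, and wherever $Y$ is tangent to it we have $Y=\partial_t\Gamma$.

For (a), the pairs of points on a common trajectory lie in countably many submanifolds of $\mathbb R^{2n}$ of codimension $n-1$, each transversal to both factors. We can move $\Gamma(q)$ freely while keeping $\Gamma(q')$. The pair $(q,q')$ has $6$ parameters, and $6<n-1$. This is where $n\ge8$ is used.

For (b), only points of $O^+$ are in question. The equation $\partial_\theta\Gamma\,\xi=c_1Y+c_2\partial_t\Gamma$, with $|\xi|=1$, imposes $n$ conditions on $6$ unknowns, so generically it has no solution. It remains to exclude $\partial_t\Gamma=cY$ with $c\ne1$ on $O$. By (3), this equation reads $y=0$, $u-u_e=c(k-u_e)$. It imposes $n$ independent conditions on $4$ unknowns.

In particular, $\Gamma$ is an embedding.

*Step 5: making the detours into orbits.* Extend $u\circ\Gamma^{-1}$ to a smooth function $\tilde u$, equal to $\bar u$ near $\mathcal B$. We check the hypothesis of Lemma 1 for $M$ and $X'=a+b\tilde u$.

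At almost every time when a relaxed trajectory is in $M$, its velocity is tangent to $\Gamma$. By (b), either $\nu=1$ or $Y=\partial_t\Gamma$. In both cases the velocity is $\partial_t\Gamma$ and the input is $u$.

By (a), an excursion which leaves $M$ and returns to it has no endpoint in $\Gamma(O^+)$. A return to the same point or to the same segment of $\Lambda$ is excluded too, since it would give a closed trajectory. Consequently, between two visits to $M$, a relaxed trajectory which meets $\Gamma(O^+)$ follows a single curve $\Gamma(\theta,\cdot)$, backward to $t=3$ and forward to $t=5$, unless it reaches one of these two visits first.

Apart from a first and a last incomplete arc of this kind, a relaxed trajectory thus consists of trajectories of $Y$ with jumps and of complete arcs $\Gamma(\theta,[3,5])$. Each complete arc has the same endpoints as an orbit arc of $Y$ in a box, and can be replaced by it. An infinite relaxed trajectory in a compact set would therefore contradict acyclicity.

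Replace $k$ by $(1-\beta)k+\beta\tilde u$, where $\beta=1$ on $M$ and $\beta$ is supported very close to $M$. The system remains acyclic, and every $\Gamma(\theta,\cdot)$ is now an orbit. Nothing changes near $\mathcal B$, on the sets $N\times[1,7]$, or in the entrance and exit boxes.

*Step 6: moving the jumps.* The union of $N$ and the ribbon is a product of $I$ with a connected compact set. Let $G$ be a small connected product neighborhood of it. The orbits from $G\times\{2\}$ to the slice $\{t=6\}$ form an embedded flow tube, and the tubes of different pieces are disjoint. The transition map $H$ is the identity on $N$ and on the ribbon, so it is close to the identity on $G$.

Choose an isotopy, supported in $G$ and preserving $w_1$, whose end $\psi$ carries $N$ very close to the edge $\{s=1\}$ of the ribbon. The orbits from $\psi(N)$ then cross $S$. Replace the piece $h$ by three jumps:

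- $\psi$ at $t=2$;
- $\psi h\psi^{-1}$, transported along the flow tube to $S$;
- $H\psi^{-1}H^{-1}$ at $t=6$.

The map from the entrance to the exit of the tube is still $H\circ h$, so acyclicity is preserved. By the choice of $\Pi'$, the first and third jumps are realizable in the entrance and exit boxes, and we realize them. The remaining jumps have disjoint supports in $S$ and together form the required jump.

*Step 7: smallness.* Put $\bar\eta=\max\{\eta,\sup_{\Omega'}|\alpha_\infty|\}$. Initially, $\int|k|\le2\bar\eta$ on arcs of duration $1$ in $\Omega'$. The realizations in Steps 3 and 6 have small cost and take place in boxes of duration $1$. An arc of duration $1$ meets at most three of these boxes, so each of these steps multiplies the bound by a constant at most.

In Step 5, an arc of duration $1$ crosses the supports of the jumps at most once, and we split it there. As the support of $\beta$ shrinks, each part tends to a relaxed trajectory made of at most three arcs of $Y$ and two arcs of the detour. The integral of $(1-\beta)|k|+\beta|\tilde u|$ converges to the integral of the input norm along these arcs. So this step also preserves a bound of the form $C\bar\eta$.

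It suffices to choose $\Omega'\subset\{|x|\le\eta'\}$ with $C\bar\eta\le\eta'$. ∎

## 5 Proof of Theorem 1

*Step 1: an acyclic field.* Take a small sublevel set of $V_0$ inside a small sublevel set of $V_\infty$. Both are contractible and are bounded by homotopy spheres [22]. By van Kampen's theorem, excision and duality, the region between them is a simply connected $h$-cobordism. Since $n\ge6$, Smale's theorem [17] makes it a product.

Hence there is an acyclic field $X_0$ which differs from $f_\infty$ only in an arbitrarily small ball. If $p=n$, then $X_0$ is a closed loop of (1), and the proof is complete. From now on $p<n$.

*Step 2: a feedback in the right homotopy class.* Complete $y$ to coordinates $(y,\zeta)$, and put $\kappa_i(\zeta)=(\alpha_i-u_e)(0,\zeta)$ for $i\in\{0,\infty\}$. Near the origin, these maps vanish only at $\zeta=0$. Both closed loops have index $(-1)^n$, so by (3) the maps $\kappa_0$ and $\kappa_\infty$ have the same degree.

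By Hopf's theorem, for small $r$ there is a smooth nowhere zero map $\kappa$ equal to $\kappa_0$ for $0<|\zeta|\le3r$ and to $\kappa_\infty$ for $|\zeta|\ge4r$. Multiply it by a function of $|\zeta|/r$ with values in $(0,1]$ and derivative bounded by $2$, equal to $1$ outside $[2,5]$ and to a sufficiently small constant on $[3,4]$. Then $\kappa$ has a Lipschitz bound independent of $r$.

Let $k^\flat$ interpolate between $\alpha_0$ and $\alpha_\infty$ on $2r\le|(y,\zeta)|\le5r$, by a cutoff at scale $r$. With a fixed cutoff $\chi$ such that $\chi(0)=1$, put
$$k=k^\flat+\chi(y/r)\,\big(\kappa(\zeta)-(k^\flat-u_e)(0,\zeta)\big).$$
On $Z$ we have $k-u_e=\kappa$, so the closed loop vanishes only at the origin. The terms multiplied by cutoffs are $O(r)$, so $k$ has a Lipschitz bound independent of $r$.

Restricted to concentric spheres, $a+bk$ and $X_0$ define two paths with the same endpoints in the space of maps $S^{n-1}\to S^{n-1}$ of degree $(-1)^n$. This space has fundamental group $\pi_n(S^{n-1})=\mathbb Z/2$. The group is generated by composition with a full turn in a plane, because the $J$-homomorphism is an isomorphism on $\pi_1$ (see [21]).

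If the two paths are not homotopic, we rotate the first two components of $k-u_e$ through a full turn as $|(y,\zeta)|$ goes from $r/2$ to $r$. This is possible because $p\ge2$. By (3), it creates no equilibrium and changes the class. It also keeps a Lipschitz bound independent of $r$. Thus we may assume that $Y=a+bk$ is homotopic to $X_0$.

*Step 3: cuts with long boxes.* Multiplying $a$ and $b$ by a small positive constant only changes the unit of time. We do this so that the Lipschitz constant $L$ of $Y$ near the origin is as small as needed below, in terms of $n$ only.

Choose $\eta_3$ with $\{|x|\le\eta_3\}\subset\operatorname{int}\mathcal U$. Let $\eta_2$ be given by Proposition 2 for $\eta'=\eta_3$, and let $\eta_1$ be given by it for $\eta'=\eta_2/10$. Choose $\Omega$ on which $|x|\le\eta_1$ and $|k|\le\eta_1$ for all small $r$. Let $W$ be the compact region between sublevel sets of $V_0$ and $V_\infty$ such that $k=\alpha_0$ inside it and $k=\alpha_\infty$ outside it. Take $r$, and with it $W$, much smaller than $\Omega$. We take $X_0$ and the homotopy supported in $\Omega$.

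Let $R_n$ be a large constant. Choose a maximal family of points $x_i\in W$ such that the balls of center $x_i$ and radius $r_i=R_n|Y(x_i)|$ are disjoint. If $LR_n$ is small, then $Y$ is nearly constant, in relative terms, within distance $100nr_i$ of $x_i$. The balls of radius $3r_i$ then cover $W$. Each ball of radius $10nr_i$ meets at most $N_n$ others, where $N_n$ depends only on $n$.

For each $i$, take a cube of half-side $4r_i$, orthogonal to $Y(x_i)$ and centered at $x_i+t_iY(x_i)$, with $t_i\in[4R_n,5R_n]$. Use it as the entrance of a box of duration $T_n$. For small $L$, each neighboring box lies in a slab orthogonal to $Y(x_i)$ of width $2T_n|Y(x_i)|$. It therefore excludes an interval of values of $t_i$ of length at most $4T_n$. If $R_n>4N_nT_n$, we can choose the $t_i$ one after another so that the boxes are disjoint. They lie in $\Omega^\circ$, because $|Y(x)|\le L|x|$.

Cut each entrance on the concentric open cube of half-side $\frac72r_i$. Every orbit starting in $W$ meets a cut, so the system is acyclic.

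*Step 4: a common passage.* Apply Proposition 2 to these cuts, with $\eta'=\eta_2/10$. We obtain $\Omega'$, $z\in Z$, $\bar u$ and a box $\mathcal B=\Delta\times[-t_0,t_0]$. Choose $S$ so small that case 1 of Lemma 3 applies to it on $[-t_0,-t_0/2]$ and on $[t_0/2,t_0]$, with a cost much smaller than $t_0\eta'$.

We then have an $\eta'$-small feedback $k_1$ on $\Omega'$. Its field $Y_1$ is homotopic to $X_0$, and is made acyclic by one cut $S_0$, relatively compact in $S$. We regard this cut as placed at the entrance of $\mathcal B$.

By Proposition 1, $Y_1$ is also made acyclic by finitely many $e_1$-slides on disjoint slices which avoid $\mathcal B$. Take thin disjoint boxes, avoiding $\mathcal B$, with these slices as entrances. Choose a smooth function $\rho\ge0$, compactly supported in $\Omega'^\circ\setminus\mathcal B$, whose integral along every orbit of these boxes is at least $T_n$.

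The system with the cut is acyclic, so $\int\rho\,dt\le C_1$ along all its trajectories, for some $C_1>0$. By Section 4.2, we can choose $C_1$ so that this remains true after any change in $\mathcal B$ whose holonomy is close enough to the identity. Put $D=2C_1$.

*Step 5: a delay.* Since $z\in Z$, the vector field $\beta=b(x)(\bar u-u_e(z))$ equals $Y_1$ at $z$. Let $\chi$ be a cutoff with $\chi(z)=1$, supported in the part of $S\times(-t_0/2,t_0/2)$ where $\beta t>\frac12$. For $\varepsilon>0$, the closed loop
$$Y_1-(1-\varepsilon)\,\chi\,\frac{\beta}{\beta t}$$
increases $t$. Its holonomy $h_\varepsilon$ is the end of an isotopy supported in $S$. For $\varepsilon=0$ the field vanishes at $z$. So, for small $\varepsilon$, the orbit through $z$ and its neighbors take more than time $D$ to cross $\mathcal B$.

Let $\psi$ be the end of an isotopy, supported in $S$, which carries $\overline{S_0}$ into the set of these slow orbits. Realize $\psi$ on $[-t_0,-t_0/2]$ and $(h_\varepsilon\psi)^{-1}$ on $[t_0/2,t_0]$. The resulting feedback $k_2$ has holonomy in $\mathcal B$ as close to the identity as we wish. Its field $Y_2$ is therefore still made acyclic by the slides.

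The feedback $k_2$ is $\eta_2$-small. Indeed, consider an arc of duration $1$. Its part outside $\mathcal B$ is close to part of an arc of $Y_1$ of duration at most $2$, and contributes at most $3\eta'$. Inside $\mathcal B$, the input is bounded by $3\eta'$ apart from the realizations. There are at most $2+1/t_0$ crossings, so the realizations contribute at most $\eta'$.

An arc of $Y_2$ of duration $D$ cannot contain a complete crossing of $\mathcal B$ which starts in $S_0$. Writing $\phi_t$ for the flow of $Y_2$, we obtain
$$\int_0^D\rho(\phi_tx)\,dt\le C_1=D/2\qquad\text{for all }x\in\Omega'^\circ.\tag{5}$$

*Step 6: spacing the slides.* On $\Omega'^\circ$ define
$$\sigma(x)=C_1-\int_0^D\Big(1-\frac tD\Big)\rho(\phi_tx)\,dt\ \ge0,\qquad \Phi(x)=\phi_{\sigma(x)}(x).$$
Integration by parts and (5) give
$$1+Y_2\sigma=1+\rho-\frac1D\int_0^D\rho\circ\phi_t\,dt\ \ge\ \frac12+\rho.$$
So $\Phi$ maps each orbit into itself with positive derivative, and with degree one on a periodic orbit. It is therefore an embedding of $\Omega'^\circ$ into itself. It maps the thin boxes of Step 4 onto disjoint flow tubes, in which every orbit lasts at least $T_n$.

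Transport the slides by $\Phi$. A trajectory which meets a transported slice is, from then on, the image of a trajectory of the former system. Hence the system is still acyclic, and its slides now lie at the entrances of disjoint boxes of duration $T_n$.

*Step 7: conclusion.* Apply Proposition 2 to $k_2$ and these slides, with $\eta'=\eta_3$. In the resulting regular box, choose $S$ so small that case 1 of Lemma 3 applies. The only remaining jump is then realizable, and we realize it.

We obtain a feedback whose field is acyclic without any jump. It equals $\alpha_0$ near the origin and $\alpha_\infty$ outside a sublevel set of $V_\infty$ contained in $\operatorname{int}\mathcal U$, and it is smooth away from the origin. With the reduction of Section 4.1, this proves both assertions of Theorem 1. ∎

## 6 Conclusion

For smooth input affine systems with controllable linearization, an input matrix of full rank $p\ge2$ and $n\ge8$ states, the local controller can be chosen independently of the global one. Any two locally Lipschitz choices can be united by static feedback. In particular, under these assumptions global stabilizability is enough to obtain the locally optimal and globally inverse optimal controllers sought in [5].

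The second input is used twice: to produce small jumps in every direction, and to adjust a homotopy class in $\mathbb Z/2$. The proof gives no estimate of the gains, or of the neighborhood on which the local controller is kept. It does not decide the static problem for one input, for $n\le7$, or for a linearization which is only stabilizable.
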